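# Universal Approximation by Geometric Scattering on Measure Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric scattering transform is a neural network with nothing to train. Its filters are differences of heat operators, its activation is the absolute value, and it has no biases. Much of its theory limits what it can do: it is nonexpansive, it respects symmetries, and its deep layers lose energy. We ask which maps it can compute when one fixed signal is added to every input.

On every compact connected Riemannian manifold, we show that nonexpansiveness is the only obstruction. After the first wavelet, iteration of the single layer $u\mapsto|u-e^{-\mathcal L}u|$ approximates every nonexpansive map into the nonnegative functions, uniformly on compact sets and with no readout or rescaling. For nonatomic measure spaces with a heat kernel bounded above and below, this holds exactly when the high-pass wavelet is a contraction for no nonconstant weight. It always holds up to a constant factor. Finally, if the output may be multiplied by a scalar, then one generic added signal, of arbitrarily small norm, serves for all continuous target maps at once. Only the scattering path and the scalar depend on the target.

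## 1 Introduction

The expressive power of a neural network is usually attributed to its parameters. Universal approximation theorems begin with a target map and produce weights and biases that reproduce it. The scattering transform of Mallat [15] lies at the other extreme. It alternates prescribed wavelet filters with the absolute value, and this rigidity makes a detailed analysis possible. Versions have been constructed on graphs [7] and manifolds [17], and Chew et al. [3] unified them in a theory of scattering on measure spaces.

In the principal example of [3], one starts from a heat operator $H=e^{-\mathcal L}$ and forms the diffusion wavelets
$$W_0=I-H,\qquad W_j=H^{2^{j-1}}-H^{2^j}\quad(j\ge1).$$
A path $p=(j_1,\dots,j_m)$ determines the hidden representation
$$U[p]f=|W_{j_m}\cdots|W_{j_2}|W_{j_1}f||\cdots|,$$
and scattering coefficients are averages of it. Chew et al. observe that fixing the filters may be seen as restricting expressive power. They also prove that the transform is stable to additive noise [3, Theorems 1 and 2].

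We consider these two points together. Suppose that the additive perturbation $\xi$ is chosen deliberately and is the same for every input. Following the terminology of adversarial reprogramming [4], we call $\xi$ a *program*. Which maps can be approximated by
$$f\longmapsto U[p](f+\xi)\,?\tag{1}$$
If $p$ begins with $j$, then any limit $\Phi$ of such maps has nonnegative values and satisfies
$$\|\Phi(f)-\Phi(f')\|_{L^2}\le\|W_j(f-f')\|_{L^2}.\tag{2}$$

One would expect many more restrictions. A path has only one channel, and the program occupies the same points as the data. No later layer receives a bias. Moreover, every layer strictly decreases the distance between any two distinct inputs, so the losses might accumulate.

### 1.1 Contributions and Main Results

We show that on a manifold there are no further restrictions. On a general space, the answer is governed by a number $\gamma\in(0,1]$. It measures how far from constant a weight $\phi$ can be if $W_0$ is a contraction on $L^2(\phi\,d\mu)$.

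- Theorem 1 shows that $\gamma=1$ on every compact connected weighted manifold, with or without boundary. There are also simple spaces with $\gamma<1$.
- Theorem 2 shows that the maps (1) approximate every nonnegative $\Phi$ which satisfies (2) with the factor $\gamma$ on the right. They approximate all nonnegative maps satisfying (2) if and only if $\gamma=1$. In that case, a single non-windowed scattering coefficient can approximate any nonnegative 1-Lipschitz function of $W_jf$.
- Theorem 3 shows that, on all of our spaces, a generic $\xi\in L^2$ is a program for every continuous task simultaneously, up to a scalar gain.

Density among vector-valued nonexpansive maps was recently established for networks whose layers are chosen for the target [9, 16]. Our results reach the same sharp Lipschitz constant on function spaces, with one repeated layer that the geometry dictates. To our knowledge, they are the first universal approximation theorems for individual scattering paths.

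### 1.2 Notation and Organization

We write $\mathcal H$ for the real space $L^2(X,\mu)$ and $\|\cdot\|$ for its norm. Its mean-zero elements form $\mathcal H_0$, and its nonnegative elements form $\mathcal H_+$. A *sign* is a measurable function with values $\pm1$. Bounded functions are identified with multiplication operators, and pointwise statements, suprema and infima ignore null sets. In a path, $0^n$ stands for $n$ consecutive zeros.

Section 2 fixes the setting, and Section 3 treats examples and earlier work. Sections 4 and 5 state the approximation theorems and explain the mechanisms behind them. Section 6 concludes, and the appendices contain the proofs.

## 2 Definitions

### 2.1 Diffusion Wavelets and the Scattering Transform

Throughout, $\mathcal X=(X,\mathcal F,\mu)$ is a standard nonatomic probability space. The operator $\mathcal L\ge0$ is self-adjoint, with an orthonormal eigenbasis $\{\varphi_k\}$, eigenvalues $0=\lambda_0<\lambda_1\le\cdots$, and $\varphi_0=1$. We assume that $H=e^{-\mathcal L}$ has a kernel satisfying
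$$\Lambda^{-1}\le h(x,x')\le\Lambda\tag{3}$$
for some $\Lambda\ge1$. We define $W_j$ and $U[p]$ as in the introduction. For a nonempty path, the non-windowed scattering coefficient of [3] is $\overline S[p]f=\int U[p]f\,d\mu$. We abbreviate
$$Tu=U[0]u=|u-Hu|.$$

We record some consequences of these assumptions. The operator $H$ is compact and injective, and $0\le H\le I$. Every $W_j$ annihilates constants and has dense range in $\mathcal H_0$. Furthermore, $W_0$ is invertible on $\mathcal H_0$, and $\|W_j\|\le1/4$ for $j\ge1$. Each $U[p]$ is nonexpansive and positively homogeneous.

By (3), $H^{1/2}$ has norm at most $\sqrt\Lambda$ from $L^1$ to $L^2$, and hence from $L^2$ to $L^\infty$. Therefore $H:L^1\to L^2$ is compact, and
$$\|u\|^2-\|W_0u\|^2\ge\langle Hu,u\rangle\ge\max\Big\{\Big(\int u\Big)^2,\ \Lambda^{-1}\|Hu\|_\infty^2\Big\}.\tag{4}$$

Since $\mu$ has no atoms, every $m$ with $|m|\le1$ is a weak-* limit of signs $s_k$ having the same integral. To see this, match the integrals of $m$ on the cells of finer and finer partitions. For any compact operator $Q$ and compact set $Z\subset\mathcal H$, we then have
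$$\sup_{z\in Z}\|Q((s_k-m)z)\|\longrightarrow0.\tag{5}$$

### 2.2 Compatible Weights

The absolute value is nonexpansive in every weighted $L^2$ norm. Any weight for which $W_0$ is a contraction therefore constrains all iterates of $T$.

**Definition 1.** A nonzero bounded function $\phi\ge0$ is a *compatible weight* if
$$\int(W_0q)^2\phi\,d\mu\le\int q^2\phi\,d\mu\qquad\text{for all }q\in\mathcal H.$$
We set
$$\gamma=\inf\Big\{\frac{\inf\phi}{\sup\phi}:\ \phi\text{ is a compatible weight}\Big\}.$$

Positive constants are compatible, and $\gamma=1$ exactly when there are no other compatible weights.

**Proposition 1.** *We always have $\gamma\ge(16\Lambda^4)^{-1}$.*

The proof is in Appendix A.

## 3 Examples and Relationship to Prior Work

### 3.1 Manifolds

Let $X$ be a smooth compact connected Riemannian manifold of positive dimension, and let $\mu$ be a probability measure with smooth positive density. Let $\mathcal L$ be the associated weighted Laplace–Beltrami operator, with Neumann conditions if there is a boundary. The heat kernel is continuous and strictly positive, so the assumptions of Section 2 hold.

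**Theorem 1.** *On every such manifold, $\gamma=1$.*

We prove this in Appendix A. Compatibility forces the commutator of $\phi$ with $\mathcal L$ to be bounded, which for these second-order operators is possible only when $\phi$ is constant.

### 3.2 Products with Graphs

Let $V$ be a finite connected graph with at least two vertices and the uniform probability measure. Let $H_V$ be the heat operator of its unnormalized Laplacian. The product of $V$ with a manifold, with heat operator $H_V\otimes H$, again satisfies our assumptions. However, it has $\gamma<1$.

Indeed, let $\phi>0$ depend only on the vertex. On $\mathbb R^V\otimes\varphi_k$, compatibility says that
$$\phi H_V+H_V\phi-e^{-\lambda_k}H_V\phi H_V\ge0.$$
The case $k=0$ implies all the others. It holds for every $\phi$ near $1$, because $2H_V-H_V^2$ is positive definite.

### 3.3 Lipschitz Networks and Reprogramming

Anil, Lucas and Grosse [2] proved a universal approximation theorem for Lipschitz networks using sorting activations and $\ell^\infty$-type constraints. For Euclidean norms and vector-valued targets, the closest results we know are those of Goujon [9] for ReLU networks and of Murari, Furuya and Schönlieb [16], who also treat absolute-value networks. Their weights and biases depend on the target, so their theorems do not apply to (1).

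Reprogramming through the input was introduced in [4] and analyzed for random networks in [5]. Universality results for frozen transformers appear in [13, 14, 18]. Those networks have constructed or random weights. Our layer is prescribed, and Corollary 1 below shows that its sharp universality depends on the underlying space.

Within the scattering literature, [11] studies separation capacity and [8] proves energy conservation for general Euclidean filter banks. Führ and Getter [6] show that energy decay can be arbitrarily slow for generic signals. Theorem 3 is also a genericity result, but it concerns the shape of the deep layers rather than their size.

Our proofs borrow several classical ideas. Products of slowly turning projections come from the quantum Zeno effect [1], and we combine them with unitary dilations [12]. The convexity of the cone of squared distance matrices goes back to Schoenberg [19]. The analytic continuation in Appendix A is in the spirit of [20], and the category argument is standard for universal families [10]. Linearizing an activation with a large bias is a familiar device in approximation theory.

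## 4 Approximation of Nonexpansive Maps

**Theorem 2.** *Let $j\ge0$, let $K\subset\mathcal H$ be compact, and let $\Phi:K\to\mathcal H_+$ satisfy*
$$\|\Phi(f)-\Phi(f')\|\le\gamma\,\|W_j(f-f')\|\qquad(f,f'\in K).\tag{6}$$
*For every $\eta>0$, there are $\xi\in\mathcal H$ and $n\ge0$ such that*
$$\sup_{f\in K}\|U[j,0^n](f+\xi)-\Phi(f)\|<\eta.$$
*The statement becomes false if $\gamma$ in (6) is replaced by any number larger than $\sqrt\gamma$.*

The proof, given in Appendix B, has three parts. First, a large program can prescribe the signs that the absolute values remove in later layers. This lets us store data in rapid oscillations, which $H$ barely affects. Second, these oscillations can be moved around $X$, and a duality argument shows that compatible weights are the only obstacle to moving them without loss. Third, the program can be made to cancel on a small set at a chosen depth. The absolute value then shortens the distance between one pair of inputs while almost preserving all other distances.

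**Corollary 1.** *Fix $j\ge0$. The following are equivalent.*

1. *Every compatible weight is constant.*
2. *For every compact $K\subset\mathcal H$, the uniform closure of the maps (1), with $p$ beginning with $j$, consists of all $\Phi:K\to\mathcal H_+$ satisfying (2).*

*These conditions hold on the manifolds of Section 3.1. Whenever they hold, the uniform closure of the corresponding maps $f\mapsto\overline S[p](f+\xi)$ consists of all $F:K\to[0,\infty)$ with $|F(f)-F(f')|\le\|W_j(f-f')\|$.*

**Remark 1.** By nonexpansiveness, $\xi$ may be taken to be a finite sum of eigenfunctions. There is no conflict with the invariance theorems of [3], since the program breaks the symmetries of the space.

## 5 One Small Program for All Tasks

The program in Theorem 2 depends on the target and may be very large. Both features disappear if we allow a scalar gain.

**Theorem 3.** *Let $K_1,K_2,\dots$ be compact subsets of $\mathcal H_0$, each bounded in $L^\infty$. There is a dense $G_\delta$ set of $\xi\in\mathcal H$ with the following property. For every $k$, every continuous $\Phi:K_k\to\mathcal H_+$ and every $\eta>0$, there are a path $p=(0^m,1,0^n)$ and $c>0$ such that*
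$$\sup_{f\in K_k}\|c\,U[p](f+\xi)-\Phi(f)\|<\eta.$$
*In particular, the functions $f\mapsto c\,\overline S[p](f+\xi)$ are dense among the nonnegative continuous functions on $K_k$.*

On a manifold, one may take $K_k$ to be the mean-zero functions with Lipschitz constant at most $k$. A single $\xi$, of arbitrarily small norm, then works for all of these classes.

Appendix C contains the proof. We place a large program on a finely distributed set of very small measure. Repeated application of $T$ wears away the signal elsewhere, while this set retains both the program and a sample of the input. One application of $W_1$ spreads them over $X$, and Theorem 2 then applies.

**Remark 2.** The gain cannot be omitted. By (4), $\|T^nu\|_1\to0$. For bounded $u$, the norms $\|T^nu\|_\infty$ are nonincreasing for $n\ge1$, so $T^nu\to0$ in $\mathcal H$. By density this holds for every $u$. Hence $U[0^m,1,0^n](f+\xi)\to0$ as $m+n\to\infty$, for fixed $f$ and $\xi$.

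## 6 Conclusion

On a compact connected manifold, we have identified exactly which maps a scattering path can approximate once its input is translated. The lack of trainable filters imposes no restriction beyond (2) and nonnegativity. On the other spaces considered here, compatible weights determine whether the same is true.

These results are qualitative. They give no useful bound on the depth, the size of the program in Theorem 2, or the gain in Theorem 3, and they do not describe the shallow networks used in practice. When $\gamma<1$, we locate the best constant in (6) only between $\gamma$ and $\sqrt\gamma$. Determining it, and finding quantitative versions for graphs sampled from a manifold, remain open.

## Appendix A. The Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* We prove slightly more, for later use. Let $\ell$ be a positive linear functional on $L^\infty(X)$ such that $\ell(1)=1$ and $\ell((W_0q)^2)\le\ell(q^2)$ for all bounded $q$. Expanding the square gives $\ell(qHq)\ge0$.

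Apply Cauchy–Schwarz to the symmetric form $\frac12\ell(qHq'+q'Hq)$ with $q'=1$. For $q\ge0$, this gives
$$(\ell(q)+\ell(Hq))^2\le4\ell(qHq)\le4\Lambda\|q\|_1\ell(q).$$
Since $\ell(Hq)\ge\|q\|_1/\Lambda$, keeping each term on the left in turn yields
$$(4\Lambda^3)^{-1}\|q\|_1\le\ell(q)\le4\Lambda\|q\|_1.\tag{7}$$
Thus $\ell$ is integration against a compatible weight with values in $[(4\Lambda^3)^{-1},4\Lambda]$. Every compatible weight, after normalization, defines such an $\ell$. ∎

*Proof of Theorem 1.* Let $\phi$ be compatible. As above, $\operatorname{Re}\int\phi\,\bar uHu\ge0$ for all complex $u$. For a finite complex combination $q$ of eigenfunctions, define
$$F(z)=\int\phi\,(e^{-iz\mathcal L}\bar q)(e^{iz\mathcal L}q)\,d\mu.$$
This function is entire and bounded on horizontal strips, and $F(\bar z)=\overline{F(z)}$. For real $t$,
$$F(t+i/2)=\int\phi\,\bar uHu,\qquad u=e^{\mathcal L/2}e^{it\mathcal L}q.$$
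The maximum principle gives $\operatorname{Re}F\ge0$ on $|\operatorname{Im}z|\le1/2$.

The gradient estimate for nonnegative harmonic functions on a disc of radius $1/2$ now gives $|F'(0)|\le4F(0)$. Equivalently,
$$\Big|\operatorname{Im}\int\phi\,\bar q\,\mathcal Lq\Big|\le2\int\phi|q|^2.$$
By approximation in the graph norm, this holds throughout the domain of $\mathcal L$.

Take $q=e^{i\alpha\varphi_k}$ with $\alpha>0$. This function is smooth, satisfies the boundary condition, and has
$$\bar q\,\mathcal Lq=i\alpha\lambda_k\varphi_k+\alpha^2|\nabla\varphi_k|^2.$$
Hence $\alpha\lambda_k|\int\phi\varphi_k|\le2\int\phi$. Letting $\alpha\to\infty$ shows that $\phi\perp\varphi_k$ for every $k\ge1$. Therefore $\phi$ is constant. ∎

## Appendix B. The Proofs of Theorem 2 and Corollary 1

We model rapid oscillations by an auxiliary variable, which is removed at the end. Let $\Omega=[0,1]^{\mathbb N}$ and $Y=X\times\Omega$, and let $\mathbb E$ denote integration over $\Omega$ alone. Extend $H$ to $L^2(Y)$ by $Hu=H\mathbb Eu$, and extend $W_0$ and $T$ accordingly. The extended $H$ is compact, $0\le H\le I$, and $W_0$ is invertible on the mean-zero functions.

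A random variable is *fresh* if it uses coordinates of $\Omega$ that have not been used before. We fix $N$ and a vector $r=(r_1,\dots,r_N)$ of independent fair signs, depending on the first $N$ coordinates.

Operators and absolute values act on $N$-tuples entrywise, and $v+\zeta$ means $(v_i+\zeta)_i$. For $v,v'\in L^2(Y)^N$, write $v\succ v'$ if
$$\inf_{\zeta\in L^2(Y),\,n\ge0}\ \max_i\big\|T^n|v_i+\zeta|-|v_i'+\zeta'|\big\|=0\qquad\text{for every }\zeta'\in L^2(Y).$$
Since $T$ is nonexpansive, this relation is transitive and closed under $L^2$ limits of both tuples. It is unaffected by adding a common function to the entries of either tuple.

### B.1 Linear Operations

**Lemma 1.** *On either $X$ or $Y$, given a tuple $v$, a function $\zeta'\in L^2$ and $\eta>0$, there is a mean-zero $\zeta$ with $\|T|v_i+\zeta|-|v_i+\zeta'|\|<\eta$ for all $i$.*

*Proof.* Put $w_i=v_i+\zeta'$. By (5), which also holds on $Y$, choose a mean-zero sign $s$ with $\|H(sw_i)\|<\eta$ for all $i$. For large $C$, change $s$ on a set of measure $|\int\zeta'|/(2C)$ to obtain a sign $s_C$ for which $\zeta=\zeta'+Cs_C$ has mean zero. Then
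$$|v_i+\zeta|-C=|C+s_Cw_i|-C\longrightarrow sw_i$$
in measure, with domination by $|w_i|$. Thus $T|v_i+\zeta|\to|sw_i-H(sw_i)|$ in $L^2$. ∎

It follows that
$$v\succ sv\quad\text{for every sign }s,\qquad v\succ W_0v.\tag{8}$$
The first relation holds because $|v+s\zeta'|=|sv+\zeta'|$. For the second, Lemma 1 lets us assume that $\zeta'$ has mean zero, so $\zeta'=W_0\zeta$ for some $\zeta$. Then $T|v+\zeta+C|\to|W_0v+\zeta'|$ as $C\to\infty$.

Define the *local Gram matrix* of a tuple by $G_v(x)=\mathbb E[vv^{\mathsf T}](x)$.

**Lemma 2.** *If $G_v=G_{v'}$, then $v\succ v'$.*

*Proof.* Let $\mathcal G$ be the weak operator closure of the finite products of signs and $W_0$. It is a semigroup of contractions, since multiplication is separately weakly continuous. It contains $sW_0s=I-sHs$ for every sign $s$. By compactness of $H$, it therefore contains $I-mHm$ whenever $|m|\le1$.

Fix a measurable $A\subset X$. For an operator $S$ on $L^2(\Omega)$, put
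$$S_A=1_A\otimes S+1_{A^c}\otimes I.$$
The set $\mathcal G_A=\{S:S_A\in\mathcal G,\ \|S\|\le1\}$ is a weakly closed semigroup. We claim that it contains every contraction.

Let $e\in L^2(\Omega)$ be a bounded unit vector, and let $P_e$ be the projection onto its span. For $m=1_A\otimes e/\|e\|_\infty$, the operator $mHm$ is a positive multiple of $(1_AH1_A)\otimes P_e$. The operator $1_AH1_A$ is injective on $L^2(A)$, so
$$(I-mHm)^n\longrightarrow(I-P_e)_A\quad\text{strongly}.\tag{9}$$
Thus $I-P_e\in\mathcal G_A$, and by approximation this holds for all unit vectors $e$.

For orthonormal $e,e'$, multiply the projections $I-P_{e\cos t+e'\sin t}$ for $t=0,\pi/n,\dots,\pi$. The product annihilates $e$, sends $e'$ to $-\cos^n(\pi/n)e'$, and fixes their orthogonal complement. Hence $I-P_e-2P_{e'}\in\mathcal G_A$. Letting $e$ tend weakly to zero gives the reflection $I-2P_{e'}$.

Reflections generate all orthogonal maps that fix the complement of a finite-dimensional subspace. Every finite-dimensional contraction is a corner of such a map, by unitary dilation. These maps are therefore weakly dense among the contractions, which proves the claim.

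Multiplying over a partition of $X$ shows that $\mathcal G$ contains every finitely valued measurable field $x\mapsto S(x)$ of contractions. If $G_v=G_{v'}$, then $v_i(x,\cdot)\mapsto v_i'(x,\cdot)$ defines a measurable field of finite-rank partial isometries. This field is a pointwise limit of finitely valued ones. It thus defines an operator $S\in\mathcal G$ with $Sv=v'$.

Choose products $S_k$ of signs and $W_0$ converging weakly to $S$. Since $\|S_kv_i\|\le\|v_i\|=\|v_i'\|$, the convergence $S_kv_i\to v_i'$ is strong. Now apply (8). ∎

We may therefore write $G\succ G'$ for integrable positive semidefinite matrix functions on $X$. Each such $G$ is realized by the tuple $G^{1/2}r$, and $G\mapsto G^{1/2}r$ is continuous from $L^1$ to $L^2$. The relation is consequently closed under $L^1$ limits. For bounded $q:X\to\mathbb R$ and $a\in\mathbb R^N$, we have
$$G\succ G'\quad\text{if }0\le G'\le G,\tag{10}$$
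$$G\succ G+\big((W_0q)^2-q^2\big)aa^{\mathsf T}\quad\text{if }q^2aa^{\mathsf T}\le G.\tag{11}$$

For (10), realize $G$ by $(G')^{1/2}r+(G-G')^{1/2}r'$, where $r'$ is a fresh copy of $r$. Remove the second summand using (8) and (9), with $A=X$ and $m=r'_1,\dots,r'_N$ in turn. For (11), apply $W_0$ to $qa+(G-q^2aa^{\mathsf T})^{1/2}r$.

**Lemma 3.** *For every $G$, we have $G\succ\gamma\int G\,d\mu$ and $\int G\,d\mu\succ\gamma G$.*

*Proof.* Let $\mathcal C\subset L^\infty(X)$ consist of the functions bounded above by a finite sum $\sum_l((W_0q_l)^2-q_l^2)$ with bounded $q_l$. This is a convex cone containing all nonpositive functions, so it has nonempty interior.

We claim that $\psi\in\mathcal C$ whenever $\psi$ is bounded and $\int\psi\phi<0$ for every compatible $\phi$. Otherwise, Hahn–Banach gives a nonzero functional $\ell$ with $\ell\le0$ on $\mathcal C$ and $\ell(\psi)\ge0$. This functional is positive and satisfies $\ell((W_0q)^2)\le\ell(q^2)$. By (7), it is integration against a compatible weight, a contradiction.

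By closedness, we may assume that $G$ is finitely valued and positive definite, and we may replace $\gamma$ by $\gamma'\in(0,\gamma)$. Write $G=\sum_l1_{A_l}a_la_l^{\mathsf T}$, where $\mu(A_l)>0$ and the sets may repeat. Let $G_0$ and $G_1$ be the initial and final matrices in either assertion. Then $G_1-G_0=\sum_l\psi_la_la_l^{\mathsf T}$, with
$$\psi_l=\gamma'\mu(A_l)-1_{A_l}\qquad\text{or}\qquad\psi_l=\gamma'1_{A_l}-\mu(A_l),$$
respectively. In both cases, every compatible $\phi$ satisfies
$$\int\psi_l\phi\le\mu(A_l)(\gamma'\sup\phi-\inf\phi)<0.$$
Hence $\psi_l\in\mathcal C$. After relabeling, we obtain a finite sum with
$$G_1-G_0\le\sum_l\big((W_0q_l)^2-q_l^2\big)a_la_l^{\mathsf T}.$$

The matrices $G_t=(1-t)G_0+tG_1$ are uniformly positive definite for $0\le t\le1$. Starting at $G_{k/n}$, apply (11) with each $q_l/\sqrt n$ in turn. For large $n$ this is permitted, since each step changes the matrix by $O(1/n)$ uniformly. Then (10) gives $G_{k/n}\succ G_{(k+1)/n}$, and transitivity finishes the proof. ∎

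### B.2 Shortening One Distance

Let $D_v(x)$ be the matrix with entries $\mathbb E(v_i-v_{i'})^2$. It determines linearly the local Gram matrix of $(v_i-v_1)_i$. Thus $\succ$ depends only on these squared distance matrices, and it is closed under their $L^1$ limits.

Let $\mathcal D$ be the set of constant squared distance matrices of affinely independent $N$-tuples. These correspond to positive definite Gram matrices of $(v_i-v_1)_{i\ge2}$. Hence $\mathcal D$ is an open convex cone among the symmetric matrices with zero diagonal.

**Lemma 4.** *Let $i\ne i'$, and let $\Delta$ have ones in positions $(i,i')$ and $(i',i)$ and zeros elsewhere. For each compact $\mathcal D_0\subset\mathcal D$, there is $t_0>0$ such that $D+t\Delta\succ D$ whenever $D\in\mathcal D_0$ and $0<t\le t_0$.*

*Proof.* We work backward from the output. Let $y$ be a bounded tuple, $s$ a sign with $\mathbb E[sy]=0$, and $c\in\mathbb R^N$ a vector with $c_k\ge\|y_k\|_\infty$ for all $k$. Then $|y+sc|=c+sy$, and so
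$$T|y+sc|=|y|,\qquad(D_{y+sc})_{kk'}=(D_y)_{kk'}+(c_k-c_{k'})^2.\tag{12}$$

*Preparation.* Let $\mathbf 1=(1,\dots,1)$, and let $d\in\mathbb R^N$ be the indicator vector of $\{i,i'\}$. Realize $D$ by $v=\Gamma r$, where $\|\Gamma^{-1}\|$ is bounded uniformly over $\mathcal D_0$. To obtain such a realization, move the first point to the origin, add a common orthogonal unit vector to all the points, and take the square root of the Gram matrix. For some $\rho>0$ depending only on $\mathcal D_0$, the function $m_0=\rho\,r\cdot\Gamma^{-1}d$ satisfies
$$|m_0|\le\tfrac12,\qquad\mathbb E[m_0v]=\rho d.$$
Set $t_0=(\rho/40)^2$.

By density, it suffices to treat a bounded $\zeta'$ depending on finitely many coordinates of $\Omega$. For a fresh fair sign $r_0$ and a large constant $\theta_0$, put
$$y^0=v+\zeta'+\theta_0r_0,\qquad m=m_0-\theta_0^{-1}r_0\,\mathbb E[m_0\zeta'].$$
Then $T|y^0|=|v+\zeta'|$ and $D_{y^0}=D$ by (12). Also, $|m|\le1$ and $\mathbb E[my^0]=\rho d$. Using one more coordinate, choose a sign $\chi$ with conditional mean $m$. Thus $\mathbb E[\chi y^0]=\rho d$. Let $M=\max_k\|y^0_k\|_\infty$.

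*A sequence of signs.* Take $L$ so large that $b=t/(4L^2)\le1/144$, and let $n=\lceil L^3\rceil$. We construct a fresh event $B$ of probability $b$ and fresh signs $\tau_1,\dots,\tau_{n+1}$, all equal to $1$ on $B$, such that for every $l$,
$$\sum_{k<l}3^k\,\mathbb E[\tau_k\tau_l]=0,\qquad\rho\,\mathbb E\tau_l=\frac Ln\sum_{k<l}\mathbb E[\tau_k\tau_l].\tag{13}$$

Split $B^c$ into two events of probability $\nu=(1-b)/2\ge1/3$. Conditionally on the first, let the $\tau_l$ be independent with means $\alpha_l$. Conditionally on the second, let them form a Markov chain with a fair initial sign and conditional means $\kappa_l\tau_{l-1}$. For $k<l$, we then have
$$\mathbb E\tau_l=b+\nu\alpha_l,\qquad\mathbb E[\tau_k\tau_l]=b+\nu\alpha_k\alpha_l+\nu\kappa_{k+1}\cdots\kappa_l.$$
We choose the parameters inductively, with $|\alpha_l|\le\sqrt b$ and $|\kappa_l|\le18b$. Begin with $\alpha_1=-b/\nu$.

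For $l\ge2$ and $\alpha_l\in[-\sqrt b,\sqrt b]$, divide the first equation of (13) by $3^{l-1}$. The coefficient of $\kappa_l$ is at least $\nu/2$, and the other terms total at most $3b$ in absolute value. This determines $\kappa_l$ continuously in $\alpha_l$, with $|\kappa_l|\le18b$.

The right side of the second equation is then bounded in absolute value by
$$20Lb=10\sqrt{tb}\le\rho\sqrt b/4.$$
Its left side is at least $\rho\sqrt b/4$ at $\alpha_l=\sqrt b$, and at most $-\rho\sqrt b/4$ at $\alpha_l=-\sqrt b$. The intermediate value theorem completes the induction.

*The backward orbit.* For $1\le l\le n$, define
$$\theta_l=3^l(M+L),\qquad c^l=\theta_l\mathbf 1-\frac Ln d,\qquad y^l=y^{l-1}+\chi\tau_lc^l.$$
By (13), for $l\le n+1$,
$$\mathbb E[\chi\tau_ly^{l-1}]=\rho d\,\mathbb E\tau_l+\sum_{k<l}c^k\,\mathbb E[\tau_k\tau_l]=0.$$
For $l\le n$, the entries of $y^{l-1}$ are bounded in absolute value by $M+\theta_l/2\le\theta_l-L$. Thus (12) applies at every step. It also applies to the final step
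$$y^{n+1}=y^n-\chi\tau_{n+1}\Big(M+\sum_{l=1}^n\theta_l\Big)\mathbf 1.$$
Consequently $T^{n+2}|y^{n+1}|=|v+\zeta'|$, and each entry of $D_{y^{n+1}}$ is within $L^2/n$ of the corresponding entry of $D$.

On $B$ the terms $\theta_l$ cancel, leaving
$$\chi y^{n+1}=-Ld+\chi y^0-M\mathbf 1=-Ld+O(M).$$
Obtain $z$ from $y^{n+1}$ by changing the sign of its $i$-th entry on $B$. Then $|z|=|y^{n+1}|$. For $k\ne i$, the $(i,k)$ squared distance changes by $4\mathbb E[1_By_i^{n+1}y_k^{n+1}]$. As $L\to\infty$, this tends uniformly to $t$ if $k=i'$ and to zero otherwise. We have therefore constructed tuples $z$ with
$$T^{n+2}|z|=|v+\zeta'|,\qquad D_z\longrightarrow D+t\Delta.$$

Let $w_L$ and $w$ be the realizations of $D_z$ and $D+t\Delta$ of the form $G^{1/2}r$ with first entry zero. Then $w_L\to w$, and $w_L\succ z$ by Lemma 2. Hence tuples $T^{n'}|w+\zeta|$ approximate $|v+\zeta'|$ arbitrarily well. Since $w$ does not depend on $\zeta'$, this proves $w\succ v$. ∎

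Lemma 4 implies that any two constant squared distance matrices satisfy
$$D\succ D'\qquad\text{if }D'\le D\text{ entrywise}.\tag{14}$$
Indeed, adding $\delta>0$ to all off-diagonal entries puts both matrices in $\mathcal D$. The segment joining them has a compact neighborhood in $\mathcal D$. Within that neighborhood, we can pass from one to the other by finitely many small decreases of one distance at a time. Apply Lemma 4 and let $\delta\to0$.

### B.3 Completion of the Proofs

*Proof of Theorem 2.* All the maps involved are nonexpansive. Passing to a fine net, we may assume that $K=\{f_1,\dots,f_N\}$. Regard $v_i=W_jf_i$ and $v_i'=\Phi(f_i)$ as functions on $Y$. Lemma 3, (6) and (14) give
$$D_v\ \succ\ \gamma\int D_v\ \succ\ \gamma^{-1}\int D_{v'}\ \succ\ D_{v'}.$$
Taking $\zeta'=0$, we find $\zeta\in L^2(Y)$ and $n$ for which $T^n|v+\zeta|$ is as close to $v'$ as we wish.

It remains to remove $\Omega$. Choose increasing finite partitions $\mathcal P_k$ generating $\mathcal F$. Since $X$ is standard and nonatomic, there are measure-preserving maps $\iota_k:X\to Y$ sending each $A\in\mathcal P_k$ into $A\times\Omega$. The isometries $V_ku=u\circ\iota_k$ commute with the absolute value and fix $\mathcal P_k$-measurable functions.

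It follows that $V_kg\to g$ for $g\in\mathcal H$. For $u\in L^2(Y)$,
$$\langle V_ku,g\rangle=\langle V_ku,V_kg\rangle+o(1)=\langle\mathbb Eu,g\rangle+o(1),$$
so $V_ku\to\mathbb Eu$ weakly. Compactness gives $HV_ku-V_kHu\to0$, and hence $T^nV_ku-V_kT^nu\to0$. Our approximation therefore holds on $X$, with $\zeta$ replaced by $V_k\zeta$ for large $k$.

By Lemma 1, at the cost of one more layer, we may take this function to have mean zero. We may then approximate it by $W_j\xi$. Since $U[j,0^n](f+\xi)=T^n|W_jf+W_j\xi|$, the first assertion follows.

For the second, let $a>\sqrt\gamma$, and choose a compatible $\phi$ with $\inf\phi<a^2\sup\phi$. There are mean-zero unit vectors supported where $\phi$ is near its infimum, and $W_j$ has dense range in $\mathcal H_0$. We can therefore find $f\in\mathcal H$ and $u\in\mathcal H_+$ with
$$\|W_jf\|=\|u\|=1,\qquad\int(W_jf)^2\phi<a^2\int u^2\phi.$$
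Set $K=\{0,f\}$, $\Phi(0)=0$ and $\Phi(f)=au$. Because $T$ is nonexpansive in $L^2(\phi\,d\mu)$,
$$\int\big(U[j,0^n](f+\xi)-U[j,0^n]\xi\big)^2\phi\le\int(W_jf)^2\phi.$$
Since $\phi$ is bounded, this inequality passes to $L^2$ limits. It excludes $\Phi$. ∎

*Proof of Corollary 1.* Theorem 2 shows that the first condition implies the second. If $\gamma<1$, use the preceding example with $a=1$. It excludes the paths $(j,0^n)$. Every other path beginning with $j$ contains a later wavelet of norm at most $1/4$, so those paths cannot approximate $\Phi$ either.

The assertion about manifolds is Theorem 1. For the last assertion, necessity follows by integration and (2). Sufficiency follows by taking $\Phi(f)$ to be the constant function $F(f)$. ∎

## Appendix C. The Proof of Theorem 3

The first lemma shows that tall values on a small set outlast the rest of a signal.

**Lemma 5.** *For every $M_0\ge1$, there is $M_1\ge1$, depending only on $M_0$ and $\Lambda$, with the following property. Suppose that $a\ge M_1$, that $0<\sigma=a\mu(E)\le1$, and that*
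$$2a\le u_0\le3a\ \text{ on }E,\qquad0\le u_0\le M_0\ \text{ on }E^c.$$
*Put $u_n=T^nu_0$. There is $m$, depending only on $M_0,\Lambda,\sigma$, such that*
$$u_m\le M_1\sigma\ \text{ on }E^c,\qquad u_m=u_0-Hw\ \text{ on }E,$$
*for some $w$ with $\|w\|_1\le M_1/\Lambda$.*

*Proof.* Consider times $n$ for which
$$\Lambda\sum_{k<n}\|u_k\|_1\le a.\tag{15}$$
At these times, $u_n=u_0-H\sum_{k<n}u_k\in[a,3a]$ on $E$. Thus $\sigma\le\|1_Eu_n\|_1\le3\sigma$. Writing $b_n=1_{E^c}u_n$, we obtain
$$\|b_{n+1}\|_\infty\le\|b_n\|_\infty+3\Lambda\sigma,\qquad\|b_{n+1}\|\le\|W_0b_n\|+3\Lambda\sigma.\tag{16}$$
Let $P_n=\|b_n\|_\infty+\kappa\|b_n\|$, where $\kappa=1/(6\Lambda^2)$. We claim that there are $C_1,c_1>0$, depending only on $\Lambda$, such that
$$P_n\ge C_1\sigma\quad\Longrightarrow\quad P_{n+1}\le P_n-c_1\|u_n\|_1.\tag{17}$$

Assume that $P_n\ge C_1\sigma$, and put $B=\|b_n\|_\infty\ge C_1\sigma/2$. Suppose first that $\|b_n\|_1\le B/(4\Lambda)$. If $C_1\ge24\Lambda$, then
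$$\|u_n\|_1/\Lambda\le Hu_n\le B/2.$$
Hence $\|b_{n+1}\|_\infty\le B-\|u_n\|_1/\Lambda$. The other part of $P_n$ increases by at most $3\kappa\Lambda\sigma\le\|u_n\|_1/(2\Lambda)$, which gives (17).

Otherwise, (4) gives
$$\|W_0b_n\|\le\|b_n\|-\frac{\|b_n\|_1^2}{2\|b_n\|}\le\|b_n\|-\frac{\|b_n\|_1}{8\Lambda}.$$
Therefore $P_{n+1}\le P_n-\kappa\|b_n\|_1/(8\Lambda)+6\Lambda\sigma$. Here $\|b_n\|_1\ge C_1\sigma/(8\Lambda)$ and $\|u_n\|_1\le\|b_n\|_1+3\sigma$. Thus (17) again holds if $C_1$ is large enough.

Since $P_0\le2M_0$, the sequence $P_n$ falls below $C_1\sigma$ by time $m=\lceil2M_0/(c_1\sigma)\rceil$. Before it first does so, the sum of the $\|u_n\|_1$ is at most $2M_0/c_1$. Afterward, (16) and (17) keep $P_n\le(C_1+6\Lambda)\sigma$, so $\|u_n\|_1\le(C_1+6\Lambda+3)\sigma$.

These estimates bound $\Lambda\sum_{k\le n}\|u_k\|_1$, for $n<m$, by a constant $M_1\ge C_1+6\Lambda$ depending only on $M_0$ and $\Lambda$. They use (15) only up to time $n$. As $a\ge M_1$, induction shows that (15) holds through time $m$. Take $w=\sum_{k<m}u_k$. ∎

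The next lemma describes the response of the rest of the space to the surviving values. Put $R=2(2I-H)^{-1}$.

**Lemma 6.** *Given $M\ge1$ and $\delta>0$, there is $n_0$ such that, whenever*
$$1\le z\le M,\qquad0\le b_0\le M,\qquad b_{n+1}=|W_0b_n-Hz|,$$
*we have $\|H(z+b_{n_0})-HRz\|\le\delta$. Moreover, $b_n\le M':=(2+\sqrt\Lambda)M$ for all $n$.*

*Proof.* The function $b^*=Rz-z=\sum_{k\ge1}2^{-k}H^kz$ takes values in $[1,M]$ and satisfies $W_0b^*-Hz=-b^*$. With $e_n=b_n-b^*$, the recursion becomes
$$b_{n+1}=|b^*-W_0e_n|=|b_n-2b^*-He_n|.$$
Thus $|e_{n+1}|\le|W_0e_n|$, and (4) yields
$$\sum_n\|He_n\|_\infty^2\le\Lambda M^2.\tag{18}$$
In particular, $2b^*+He_n=H(b_n+z)$ takes values in $[0,M']$. The bound on $b_n$ follows by induction.

Let $\ell=\lceil M'\rceil+2$ and $\delta'>0$. By (18), there are $\ell$ consecutive indices at which $\|He_n\|_\infty\le\delta'$, beginning at some $n_1\le\ell\Lambda M^2/(\delta')^2$. The scalar map $t\mapsto|t-2b^*(x)|$ sends $[0,M']$ into $[0,2b^*(x)]$ within $\ell-2$ steps, and it is an involution on that interval. Comparison with this map gives
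$$\|b_{n_1+\ell}-b_{n_1+\ell-2}\|\le2\ell\delta'.$$
The recursion is nonexpansive. Hence $\|b_{n+2}-b_n\|\le2\ell\delta'$ for every $n\ge n_0:=\lceil\ell\Lambda M^2/(\delta')^2\rceil+\ell$.

If $\|He_{n_0}\|>\delta$, then $\|He_{n_0+2k}\|>\delta/2$ for $0\le k\le\delta/(4\ell\delta')$. This contradicts (18) once $\delta'$ is small enough in terms of $\delta,M,\Lambda$. ∎

*Proof of Theorem 3.* Fix $K=K_k$, $\Phi$ and $\eta$. The set of $\xi$ for which some $p$ and $c$ achieve the required approximation is open. Since $C(K,\mathcal H_+)$ is separable, Baire's theorem reduces the proof to showing that this set is dense.

Bounded functions are dense in $\mathcal H$, and constants do not affect $U[p]$. After translating $K$ by a bounded mean-zero function, it therefore suffices to find a suitable $\xi$ of arbitrarily small norm. Using a Lipschitz partition of unity, we may also assume that $\Phi$ is the restriction of a Lipschitz map $\mathcal H\to\mathcal H_+$.

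Let $M_0=1+\sup_{f\in K}\|W_0f\|_\infty$, and take $M_1$ from Lemma 5. Let $\Theta$ be the closure in $\mathcal H$ of $\{Hw:\|w\|_1\le M_1/\Lambda\}$. This set is compact, and its elements are bounded by $M_1$.

*Step 1: A large program that ignores $\Theta$.* Choose a finite-rank operator $Q_1$ for which $Q_1W_0f$ is uniformly close to $f$ on $K$. By (5), choose a sign $\beta$ for which $Q_1(\beta(\theta+t))$ is uniformly small over $\theta\in\Theta$ and constants $|t|\le M_0+M_1$. The set
$$Z_0=\{\beta W_0f-\theta:\ f\in K,\ \theta\in\Theta\}$$
is compact.

The operator $W_1R$ is diagonal in the eigenbasis, and its kernel consists of the constants. Hence there is a finite-rank $Q_2$ for which $Q_2W_1Rz$ is uniformly close to $z-\int z$ on $Z_0$. With $Q=Q_1\beta Q_2$, these successive choices make
$$\sup_{f\in K,\ \theta\in\Theta}\|QW_1R(\beta W_0f-\theta)-f\|$$
as small as we wish.

Apply Theorem 2, with $j=1$, to the compact set $RZ_0$ and the map $g\mapsto c_0^{-1}\Phi(QW_1g)$. Condition (6) holds for large $c_0$, since $\gamma>0$. As $R$ is invertible, we obtain $n$ and a bounded $y$ such that
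$$\|c_0U[1,0^n]R(y+\beta W_0f-\theta)-\Phi(f)\|<\eta/2\qquad(f\in K,\ \theta\in\Theta).\tag{19}$$
Adding a constant to $y$ does not affect (19). We may thus assume that, for some $a\ge M_1$,
$$2a+M_0+M_1\le y\le3a-M_0-M_1.$$
Every element of the compact set $Z=y+Z_0$ then takes values in $[2a,3a]$.

*Step 2: Placing the program on a small set.* For small $\epsilon>0$, use (5) to choose $E$ with $\mu(E)=\epsilon$ and
$$\|H(1_Ez)-\epsilon Hz\|\le\epsilon^2\qquad(z\in Z).\tag{20}$$
Set $\xi=\beta y1_E$. Then $\|\xi\|\le3a\sqrt\epsilon$ and $\|H\xi\|_\infty\le3\Lambda a\epsilon\le1$. All implied constants below are independent of $\epsilon$, $E$ and $f\in K$.

The function $u_0=T(f+\xi)$ is at most $M_0$ on $E^c$. On $E$, it equals $y+\beta W_0f-\beta H\xi$. Lemma 5 gives a time $m$, independent of $f$, at which
$$u_m\le M_1a\epsilon\ \text{ on }E^c,\qquad u_m=z+O(\epsilon)\ \text{ on }E,$$
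where $z=y+\beta W_0f-\theta$ for some $\theta\in\Theta$.

Apply Lemma 6 to this $z$, with
$$b_0=\epsilon^{-1}1_{E^c}u_m,\qquad M=(3+M_1)a,\qquad\delta=\eta/(4c_0).$$
The resulting $n_0$ does not depend on $\epsilon$ or $f$. For $0\le k\le n_0$, we claim that
$$\|1_E(u_{m+k}-z)\|_\infty=O(\epsilon),\qquad\|\epsilon^{-1}1_{E^c}u_{m+k}-b_k\|=O(\sqrt\epsilon).\tag{21}$$

Assume (21) at time $k$. Then $\|u_{m+k}\|_1=O(\epsilon)$, so $\|Hu_{m+k}\|_\infty=O(\epsilon)$. This gives the first estimate at time $k+1$. For the second, note that
$$\epsilon^{-1}1_{E^c}u_{m+k+1}=1_{E^c}\big|W_0(\epsilon^{-1}1_{E^c}u_{m+k})-\epsilon^{-1}H(1_Eu_{m+k})\big|.$$
By (20) and (21), $\epsilon^{-1}H(1_Eu_{m+k})=Hz+O(\epsilon)$ in $\mathcal H$. Also, $\|1_Eb_{k+1}\|\le M'\sqrt\epsilon$. Nonexpansiveness completes the induction.

Combining (20), (21) and Lemma 6 gives
$$\|\epsilon^{-1}Hu_{m+n_0}-HRz\|\le\delta+O(\sqrt\epsilon).$$
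Finally, $U[1,0^n]u=T^n|W_0Hu|$ is a nonexpansive, positively homogeneous function of $Hu$. By (19),
$$\sup_{f\in K}\Big\|\frac{c_0}{\epsilon}\,U[0^{m+n_0+1},1,0^n](f+\xi)-\Phi(f)\Big\|\le\frac{3\eta}4+O(\sqrt\epsilon).$$
For small $\epsilon$, the right side is less than $\eta$ and $\|\xi\|$ is as small as required. The assertion about $\overline S$ follows by taking targets whose values are constant functions and integrating. ∎
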